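\documentclass{amsart}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newcommand{\zset}{\mathbf{Z}}
\newcommand{\rset}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\Cb}{\mathcal{C}}
\newcommand{\vmax}{v_{\max}}
\DeclareMathOperator{\Lip}{Lip}

\numberwithin{equation}{section}

\begin{document}

\title[Generic growth of gradients]
{Logarithmic Growth of Gradients Is Generic for the Hamilton--Jacobi
Equation in an Unbounded Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  We study the equation $\partial S/\partial t+|\nabla
  S|^\alpha/\alpha+U(x,t)=0$ in $\rset^d$, with $\alpha>1$. For
  potentials bounded together with their gradient, Khanin, Khmelev and
  Sobolevski{\u\i} proved that Lagrangian minimizers on a time interval
  of length~$T$ have terminal velocity $O((\log T)^{2-2/\alpha})$, and
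  they designed potentials that attain this rate. We prove that the
  supremum of the velocity over terminal points has exactly this order,
  on all long intervals, for an open and dense set of potentials in the
  uniform $C^r$ topology, $1\le r\le\infty$. For these potentials no
  global solution is Lipschitz in~$x$ at any instant. More precisely,
  every continuous potential with values in $[0,C]$ has a smooth
  perturbation of size $\eps\le C$ after which every solution, whatever
  its initial data, acquires in a long time~$T$ a Lipschitz constant of
  order at least $(\eps C^{-1/2}\log T)^{2/\alpha}$. An example shows
  that this bound is optimal up to a factor depending only on~$\alpha$.
  For a fixed terminal point, growth is not generic.
\end{abstract}

\maketitle

\section{Introduction}

A bounded time-dependent potential in $\rset^d$ can accelerate action
minimizers to arbitrarily large velocities. This has been known for
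potentials built for the purpose. Here we show that a small
perturbation of an arbitrary bounded potential has the same effect, in
a stable way, and we determine how strong an effect can be guaranteed.

\subsection{}
Fix $d\ge1$ and $\alpha,\beta>1$ with $\alpha^{-1}+\beta^{-1}=1$, and
put $H(p)=|p|^\alpha/\alpha$, $L(v)=|v|^\beta/\beta$. For a bounded
continuous potential $U$ on $\rset^d\times\rset$, consider the equation
\begin{equation}
  \label{HJ}
  \frac{\partial S}{\partial t}+H(\nabla S)+U(x,t)=0.
\end{equation}
When $\alpha=2$, the field $\nabla S$ solves the forced inviscid Burgers
equation. The action of an absolutely continuous curve is
\[
  A^U_{t_1,t_2}[\gamma]=\int_{t_1}^{t_2}
  \bigl(L(\dot\gamma(t))-U(\gamma(t),t)\bigr)\,dt.
\]
By a \emph{solution} on $[t_1,t_2]$ we mean a function given by the
Lax--Ole{\u\i}nik formula
\begin{equation}
  \label{LO}
  S(x,t)=\inf_{\gamma(t)=x}
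  \bigl(S(\gamma(t_1),t_1)+A^U_{t_1,t}[\gamma]\bigr),
\end{equation}
with arbitrary real-valued initial data $S(\cdot,t_1)$. A \emph{global
solution} up to time~$t_2$ is a real-valued function on
$\rset^d\times(-\infty,t_2]$ that is a solution on every $[t_1,t_2]$.
We write $B_R=\{|x|\le R\}$ and denote by $\Lip(f;B_R)$ the Lipschitz
constant of $f$ on~$B_R$. It is $+\infty$ if $f$ is not finite there.

Let $\Cb^r$, $1\le r\le\infty$, be the space of functions of $(x,t)$
whose partial derivatives of orders $0,\dots,r$ are continuous and
bounded, with the topology of uniform convergence of each of them. For
$r<\infty$ the norm is the largest of their sup norms. If $U\in\Cb^1$,
let $\gamma^x_{t_1,t_2}$ denote a minimizer of $A^U_{t_1,t_2}$ among all
curves that end at~$x$. It satisfies
\begin{equation}
  \label{EL}
  \frac d{dt}\nabla L(\dot\gamma)=-\nabla U(\gamma,t),\qquad
  \dot\gamma(t_1)=0.
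\end{equation}
We set
\[
  \vmax(U;t_1,t_2)=\sup|\dot\gamma^x_{t_1,t_2}(t_2)|,
\]
where the supremum is over all $x$ and all such minimizers.

\subsection{}
Velocity bounds that do not depend on $T=t_2-t_1$ underlie the
construction of global solutions on compact manifolds
\cite{EKMS00,IK03}. In unbounded domains, global solutions have been
obtained for particular classes of random forcing, for instance
in \cite{HK03,BCK14}.

The quantity $\vmax$ stays bounded when $U$ is periodic in space,
autonomous, or periodic in time. The last case is due to Fathi; see
\cite[Appendix~B]{KKS05a}. For general potentials, Khanin, Khmelev and
Sobolevski{\u\i} proved that $0\le U\le C$ and $|\nabla U|\le C$ imply
\begin{equation}
  \label{KKS}
  \vmax(U;t_1,t_2)\le K(C,\beta)(\log T)^{2/\beta}
  \quad\text{for all large }T
\end{equation}
(\cite[Theorem~1]{KKS05a}; see also \cite{KKS05b}). They showed that a
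single accelerating front, moving over a zero background, attains this
order on a prescribed interval. By gluing such fronts they obtained
unbounded velocities along a sparse sequence of intervals.

In the conclusion of \cite{KKS05a} these authors stress the special
form of their examples and express the expectation that velocities are
bounded for generic potentials. We show that the opposite holds if
genericity is understood topologically and the bound is required to be
uniform in~$x$, as it is in \eqref{KKS} and in the three cases above.
The precise conjecture formulated in \cite{KKS05a} concerns random
potentials and a fixed terminal point. We do not address it.

Two other results are related to ours. Cannarsa and Cardaliaguet
\cite[Section~5.1]{CC10} showed by an example that time-dependent
Hamilton--Jacobi equations have no Lipschitz estimate independent of the
regularity of the coefficients. Du \cite{Du26} proved that twist maps
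have orbits with linearly growing momentum for an open and dense set of
periodic potentials in the $C^{1,a}$ topology, $a<1$. This property is
stable under $C^0$-small changes of the potential, but it need not be
generic in~$C^2$. Those orbits minimize an auxiliary action with a
constant force, whereas we need minimizers of the perturbed system itself.

Our proof borrows two ideas. One is to vary a linear term in the action
with time, as in Mather's construction of connecting orbits
\cite{Mat93} and in~\cite{Du26}. The other is to turn an almost optimal
trajectory into an optimal one by a perturbation that favours it, as in
the theory of generic minimizing measures \cite{Man96,Con16}. The use of
geometrically shrinking time scales comes from~\cite{KKS05a}. The main
difficulty here is that one perturbation must serve all initial data, on
a background that may be much larger than the perturbation.

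\subsection{}
Our main result is the following lower bound.

\begin{thm}
  \label{lower}
  There is $c=c(\beta)>0$ with the following property. Let $U$ be
  continuous, $0\le U\le C$, and let $0<\eps\le C$ and $1\le r<\infty$.
  Then there exist $T_0$ and $W\in\Cb^\infty$, with $W\ge0$ and
  $\|W\|_{\Cb^r}\le\eps$, such that
  \begin{equation}
    \label{main}
    \Lip\bigl(S(\cdot,t_2);B_T\bigr)\ge
    \Bigl(\frac{c\,\eps}{\sqrt C}\,\log T\Bigr)^{2/\alpha}
  \end{equation}
  for every continuous $V$ with $|V-U-W|\le\eps/4$, every interval
  $[t_1,t_2]$ of length $T\ge T_0$, and every solution $S$ with
  potential~$V$ on this interval.
\end{thm}

It follows that the order of \eqref{KKS} can be improved only on a
nowhere dense set.

\begin{thm}
  \label{generic}
  For $1\le r\le\infty$, the space $\Cb^r$ contains an open and dense
  set of potentials~$V$, each of which admits constants
  $c_V,K_V,T_V>0$ such that:
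  \begin{enumerate}
  \item[(i)] on every interval $[t_1,t_2]$ of length $T\ge T_V$,
    \[
      c_V(\log T)^{2/\beta}\le\vmax(V;t_1,t_2)\le K_V(\log T)^{2/\beta};
    \]
  \item[(ii)] for every $t_2$, every global solution up to time $t_2$
    satisfies
    \[
      \Lip\bigl(S(\cdot,t_2);B_R\bigr)\ge c_V(\log R)^{2/\alpha}
      \quad\text{for all }R\ge T_V.
    \]
  \end{enumerate}
\end{thm}

For $U=0$ one may take $C=\eps$ in Theorem~\ref{lower}, and the
coefficient of $\log T$ is then of order $\sqrt\eps$. Over a background
of fixed amplitude, \eqref{main} gives a coefficient only of
order~$\eps$. This loss cannot be avoided.

\begin{thm}
  \label{upper}
  There is $K=K(\beta)$ such that for every $C>0$ some potential
  $U\in\Cb^\infty$ with $0\le U\le C$ has the following property. For
  each $0<\eps\le C$ there is a sequence of intervals $[t_1,t_2]$, of
  lengths $T\to\infty$, along which
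  \[
    \limsup\frac{\vmax(V;t_1,t_2)}{(\log T)^{2/\beta}}\le
    \Bigl(\frac{K\eps}{\sqrt C}\Bigr)^{2/\beta}
  \]
  for every $V\in\Cb^1$ with $|V-U|\le\eps$.
\end{thm}

A momentum of size $X^{2/\alpha}$ corresponds to a velocity of size
$X^{2/\beta}$. Thus Theorems \ref{lower} and~\ref{upper} match in $T$,
$\eps$ and~$C$, with constants independent of the dimension.

In Section~\ref{s:tracks} we construct the curves near which $W$ is
supported. Theorems \ref{lower} and~\ref{generic} are proved in
Section~\ref{s:lower}, and Theorem~\ref{upper} in
Section~\ref{s:upper}. Section~\ref{s:concl} lists some open questions.
Appendix~\ref{a:convex} contains the proof of an elementary lemma.
Appendix~\ref{a:trap} shows that the supremum over~$x$ in
Theorem~\ref{generic} cannot be omitted.

The substitution $x=C^{1/\beta}x'$, $S=CS'$ divides potentials by~$C$,
velocities by~$C^{1/\beta}$ and momenta by~$C^{1/\alpha}$. We therefore
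take $C=1$ in the proofs. The letter $K$ denotes positive constants that
depend only on~$\beta$ and may change from line to line. For a closed
set $\Gamma\subset\rset^{d+1}$, let $\Gamma^w$ be its closed
$w$-neighbourhood. Let $\chi_{\Gamma,w}$ be the convolution of the
indicator of $\Gamma^{w/2}$ with a standard mollifier of radius $w/2$.
This function takes values in $[0,1]$, equals $1$ on~$\Gamma$ and
vanishes off~$\Gamma^w$. Its derivatives of order~$j$ are $O(w^{-j})$,
uniformly in~$\Gamma$.

\section{Construction of accelerating tracks}
\label{s:tracks}

We first describe the idea informally for $\beta=2$ and terminal
time~$0$. Whatever the potential $0\le U\le1$, a curve that minimizes
$A^U[\gamma]-p\cdot\gamma(0)$ from a given starting point has average
velocity $p+O(1)$. Follow such a curve, but increase $p$ by $\delta$ and
minimize anew each time the remaining time is halved. The resulting
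\emph{track} reaches a velocity of order $\delta\log T$, and over the
last $s$ units of time it is within $O(\delta s)$ of being optimal.
Raising the potential by $\eps\gg\delta$ along the track more than pays
for this loss.

To intercept the minimizers of all solutions we need many tracks. A
minimizer might then avoid acceleration by changing from one track to
another. We prevent this by suspending the acceleration for a while
whenever two neighbouring tracks separate.

For general $\beta$ the natural unit of momentum depends on~$p$. Put
\[
  v(p)=\nabla H(p),\qquad \mu(p)=(1+|p|)^{1-\alpha/2},\qquad
  D_p(u)=L(u)+H(p)-p\cdot u.
\]
The function $D_p$ is convex and nonnegative, and it vanishes at $v(p)$.

\begin{lm}
  \label{t:convex}
  For all $p\in\rset^d$, with $\mu=\mu(p)$:
  \begin{enumerate}
  \item[(a)] $\mu|u-v(p)|\le D_p(u)+K$ for all $u$;
  \item[(b)] $\mu|v(p')-v(p)|\le K$ if $|p'-p|\le\mu$;
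  \item[(c)] on the ball $|u-v(p)|\le R/\mu$, the function $D_p$ has
    Lipschitz constant at most $K(\beta,R)\mu$.
  \end{enumerate}
\end{lm}

This is proved in Appendix~\ref{a:convex}. Theorem~\ref{lower} will be
deduced from the following local statement.

\begin{prop}
  \label{local}
  There is $c_0=c_0(\beta)\in(0,1]$ with the following property. Let
  $0<\eps\le1$ and $w\ge1$, let $\tau\ge\tau_0(d,\beta,\eps,w)$, and put
  \[
    M=(c_0\eps\log\tau)^{2/\alpha},\qquad B=B_{\tau^3},\qquad
    Q=B\times[-2\tau,0].
  \]
  For every continuous $U$ with $0\le U\le1$ there is a compact set
  $\Gamma\subset B_{\tau^3/2}\times[-\tau,0]$ for which the following
  holds. Suppose that $V$ and $W$ are continuous and
  \begin{equation}
    \label{VW}
    0\le W\le\eps,\quad W=\eps\text{ on }\Gamma,\quad
    W=0\text{ on }Q\setminus\Gamma^w,\quad |V-U-W|\le\eps/4.
  \end{equation}
  Then no solution with potential $V$ on an interval $[t_1,0]$,
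  $t_1\le-2\tau$, is finite on $B\times\{0\}$ and satisfies
  \begin{equation}
    \label{liplarge}
    |S(x,0)-S(x',0)|\le M|x-x'|+\tau^{1/8}\qquad(x,x'\in B).
  \end{equation}
\end{prop}

The rest of this section constructs~$\Gamma$. Here and in
Section~\ref{s:lower}, $\tau$ is large, and asymptotic notation refers
to $\tau\to\infty$ with $d,\beta,\eps,w$ fixed. It is uniform in all
other data. We write $X=\tO(Y)$ if $|X|\le Y(\log\tau)^k$ for some
fixed~$k$. All momenta used below are $\tO(1)$, and hence so are $v(p)$,
$\mu(p)$ and $1/\mu(p)$.

There are two small parameters: $\delta=c_1(\beta)\eps$, fixed in
Lemma~\ref{t:tracks}, and $\eta=\eta(\beta,\eps)$, fixed in
Lemma~\ref{t:capture}. Neither choice depends on~$c_0$.

\subsection{Rays and groups}
A \emph{$p$-ray} from $(y,t)$, $t<0$, is a curve $\zeta$ on $[t,0]$ that
minimizes $A^U_{t,0}[\zeta]-p\cdot\zeta(0)$ subject to $\zeta(t)=y$. Up
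to an additive constant this functional equals
$\int_t^0(D_p(\dot\zeta)-U)$. Rays exist by the direct method, and the
restriction of a ray to $[t',0]$ is a ray. Comparison with motion at
velocity $v(p)$ gives $\int_{t'}^0D_p(\dot\zeta)\le|t'|$. By
Lemma~\ref{t:convex}(a),
\begin{equation}
  \label{ray}
  \int_{t'}^0|\dot\zeta-v(p)|\le\frac{K|t'|}{\mu(p)}
  \qquad(t\le t'\le0).
\end{equation}

Put
\[
  \phi(x)=-\frac{|x|^2}{2\tau^2},\qquad
  h(y)=\frac{\eta\tau}{\mu(\nabla\phi(y))}.
\]
If $x$, $x'$ and $y$ are within $\tO(\tau)$ of each other, then
\begin{equation}
  \label{affine}
  \nabla\phi(x)=\nabla\phi(y)+\tO(\tau^{-1}),\qquad
  \phi(x')-\phi(x)=\nabla\phi(y)\cdot(x'-x)+\tO(1).
\end{equation}
Choose a maximal family of points $y_i\in B_{3M\tau^2}$ with
$|y_i-y_l|\ge\min(h(y_i),h(y_l))$ for $i\ne l$. It is finite, and every
$y\in B_{3M\tau^2}$ lies within $h(y)$ of some~$y_i$. Let
$p_i^*=\nabla\phi(y_i)$, let $\zeta_i^*$ be a $p_i^*$-ray from
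$(y_i,-\tau)$, and put $z_i^*=\zeta_i^*(0)$.

For each $i$, at most $N=N(d,\beta,\eta)$ indices $l$ satisfy
$|z_l^*-z_i^*|\le\tau^{4/5}$. Indeed, for such $l$ we have
$y_l-y_i=\tO(\tau)$ by~\eqref{ray}, so $p_l^*-p_i^*=\tO(\tau^{-1})$.
Hence $\mu(p_l^*)/\mu(p_i^*)=1+o(1)$, and $|v(p_l^*)-v(p_i^*)|$ is
bounded by a negative power of~$\tau$. A second use of \eqref{ray} gives
$|y_l-y_i|\le Kh(y_i)/\eta$. These points $y_l$ are
$h(y_i)/2$-separated, so a volume count proves the claim.

Join $i$ and $l$ by an edge if $|z_i^*-z_l^*|\le\tau^{3/4}$, and call
the connected components \emph{groups}. A connected set of $N+1$ indices
would contradict the claim, since $N\tau^{3/4}\le\tau^{4/5}$. Thus each
group has at most $N$ members, and their momenta $p_i^*$ agree up to
$\tO(\tau^{-1})$.

\subsection{Acceleration with pauses}
Set
\[
  n=\lfloor\tfrac14\log_2\tau\rfloor,\qquad m=\lceil\sqrt n\,\rceil,\qquad
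  \sigma_j=2^{-j}\tau^{1/2}\quad(0\le j\le n),
\]
so that $\sigma_n\ge\tau^{1/4}$. We treat each group separately and omit
it from the notation. Let $p_0$ be one of its momenta $p_i^*$, and write
$p_0=|p_0|e$ with $|e|=1$. Some of the steps $j=0,\dots,n-1$ will be
declared \emph{quiet}, and we put
\[
  p_{j+1}=
  \begin{cases}
    p_j+\delta\mu(p_j)e&\text{if $j$ is quiet},\\
    p_j&\text{otherwise}.
  \end{cases}
\]

The track $\gamma_i$ follows $\zeta_i^*$ on $[-\tau,-\sigma_0]$. For
$j=0,\dots,n$ in turn, choose a $p_j$-ray $\zeta_{i,j}$ from
$(\gamma_i(-\sigma_j),-\sigma_j)$. The track follows it until time
$-\sigma_{j+1}$, or until time $0$ if $j=n$. Write
$z_{i,j}=\zeta_{i,j}(0)$ and $z_i=\gamma_i(0)=z_{i,n}$. For
$-\tau\le t<0$, let $\pi_i(t)$ be the momentum of the ray that
$\gamma_i$ follows just after time~$t$. Thus $\pi_i(t)=p_i^*$ for
$t<-\sigma_0$, and afterwards $\pi_i(t)$ is one of the~$p_j$.

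The following estimates hold for any choice of quiet steps. Let
$\rho_j=(1+|p_j|)^{\alpha/2}$ and $a_j=\sigma_j/\mu(p_j)$. At a quiet
step, $1+|p_j|$ is multiplied by $1+\delta/\rho_j$, so
\begin{equation}
  \label{rho}
  \delta/K\le\rho_{j+1}-\rho_j\le K\delta.
\end{equation}
In particular $p_j=\tO(1)$. Also $a_{j+1}\le\frac23a_j$ at every step,
provided $\delta$ is small in terms of~$\beta$. The rays $\zeta_{i,j}$
and $\zeta_{i,j+1}$ meet at time $-\sigma_{j+1}$, so \eqref{ray} and
Lemma~\ref{t:convex}(b) give $|z_{i,j+1}-z_{i,j}|\le Ka_j$. Summing, we
obtain a constant $K_1=K_1(\beta)$ such that
\begin{equation}
  \label{predict}
  |z_i-z_{i,j}|\le K_1a_j.
\end{equation}
By \eqref{ray}, the length of $\gamma_i$ over $[t,0]$ is $\tO(|t|)$, and
$z_i-z_i^*=\tO(\tau^{1/2})$. Consequently, for any two tracks,
\begin{equation}
  \label{samegroup}
  z_i-z_l=\tO(\tau^{1/2})\quad\Longrightarrow\quad
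  \text{$i$ and $l$ belong to the same group}.
\end{equation}

We now choose the quiet steps. Two members $i,l$ of a group \emph{part}
at the first step $j$, if there is one, at which
$|z_{i,j}-z_{l,j}|>3K_1a_j$. A step $j<n$ is quiet if $j\ge m$ and no
pair in the group parts at any of the steps $j-m+1,\dots,j$. This rule
uses only rays chosen before $p_{j+1}$ is needed. Each pair parts at
most once, so at most $(N^2+1)m=o(n)$ steps fail to be quiet.

At a quiet step $j$, a pair has either not parted yet or parted at least
$m$ steps earlier. By \eqref{predict}, these cases give respectively
\begin{equation}
  \label{gap}
  |z_i-z_l|\le5K_1a_j\qquad\text{or}\qquad
  |z_i-z_l|\ge K_1(3/2)^ma_j.
\end{equation}
Write $i\sim_jl$ in the first case. Since $(3/2)^m$ exceeds every power
of $\log\tau$, this is an equivalence relation on the group, and within
the group
\begin{equation}
  \label{close}
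  z_i-z_l=\tO(\sigma_j)\quad\Longrightarrow\quad i\sim_jl
  \qquad(j\text{ quiet}).
\end{equation}

Finally, let $\Gamma$ be the union of the graphs of all tracks of all
groups. It is a compact subset of $B_{\tau^3/2}\times[-\tau,0]$.

\begin{lm}
  \label{t:tracks}
  Let $\delta=c_1\eps$ with $c_1=c_1(\beta)>0$ small enough.
  \begin{enumerate}
  \item[(a)] If $-\tau\le t<0$ and $\xi$ is a curve on $[t,0]$ with
    $\xi(t)=\gamma_i(t)$, then
    \[
      A^U_{t,0}[\gamma_i]-A^U_{t,0}[\xi]\le
      \pi_i(t)\cdot(z_i-\xi(0))+\eps|t|/16.
    \]
  \item[(b)] There are numbers $\Phi_i=\phi(z_i)+O(\tau^{1/2})$ such
    that, whenever $\tau^{1/4}/2\le-t\le\tau$ and $z_i-z_l=\tO(|t|)$,
    \[
      |\Phi_i-\Phi_l-\pi_i(t)\cdot(z_i-z_l)|\le\eps|t|/16.
    \]
  \end{enumerate}
\end{lm}

\begin{proof}
It suffices to prove both estimates with $K\delta|t|$ in place of
$\eps|t|/16$.

(a) Let $E_j$ be the supremum of
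$A^U_{t,0}[\gamma_i]-A^U_{t,0}[\xi]-p_j\cdot(z_i-\xi(0))$ over the times
$t$ at which $\gamma_i$ follows $\zeta_{i,j}$ and over the admissible
curves~$\xi$. Then $E_n=0$. For $j<n$ and such~$t$, the curves
$\gamma_i$ and $\zeta_{i,j}$ coincide on $[t,-\sigma_{j+1}]$. Hence
\begin{align*}
  A^U_{t,0}[\gamma_i]-A^U_{t,0}[\zeta_{i,j}]
    &\le p_{j+1}\cdot(z_i-z_{i,j})+E_{j+1},\\
  A^U_{t,0}[\zeta_{i,j}]-A^U_{t,0}[\xi]&\le p_j\cdot(z_{i,j}-\xi(0)).
\end{align*}
Adding these and using \eqref{predict}, we get
\[
  E_j\le E_{j+1}+|p_{j+1}-p_j|\,|z_i-z_{i,j}|
  \le E_{j+1}+K_1\delta\sigma_j.
\]
Thus $E_j\le2K_1\delta\sigma_j\le4K_1\delta|t|$. For $t<-\sigma_0$ the
same argument with $\zeta_i^*$ bounds the error by
$E_0+|p_0-p_i^*|\,|z_i-z_i^*|=E_0+o(1)$.

(b) For each quiet step $j$ choose a representative in every class
of~$\sim_j$. Let $\bar z_{i,j}$ be the endpoint of the track that
represents the class of~$i$. Define
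\[
  \psi_j(i)=(p_{j+1}-p_j)\cdot(z_i-\bar z_{i,j}),\qquad
  \Phi_i=\phi(z_i)+\sum_{j\text{ quiet}}\psi_j(i),
\]
using the steps and momenta of the group of~$i$. By \eqref{gap},
$|\psi_j(i)|\le5K_1\delta\sigma_j$, so
$|\Phi_i-\phi(z_i)|\le K\delta\sigma_0$. By \eqref{affine},
\[
  \phi(z_i)-\phi(z_l)=p_i^*\cdot(z_i-z_l)+\tO(1).
\]
This settles the case $t<-\sigma_0$.

Otherwise $i$ and $l$ are in the same group by~\eqref{samegroup}, and
$p_i^*$ may be replaced by $p_0$ in the last formula. Let $k\le n$ be
the largest index with $|t|\le\sigma_k$, so that $\pi_i(t)=p_k$. By
\eqref{close}, $i\sim_jl$ for every quiet $j<k$. Therefore
\[
  \sum_{j<k,\ j\text{ quiet}}(\psi_j(i)-\psi_j(l))
  =(p_k-p_0)\cdot(z_i-z_l).
\]
If $k=n$ there are no other terms. If $k<n$, the other terms contribute
at most $20K_1\delta\sigma_k\le40K_1\delta|t|$.
\end{proof}

Let $q$ be the last quiet step of a group. There are $n-o(n)$ quiet
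steps before step $q-3$, so \eqref{rho} gives
$\rho_{q-3}\ge c_1\eps\log\tau/K$. We fix $c_0=c_0(\beta)$ so small
that, for large~$\tau$ and in every group,
\begin{equation}
  \label{fast}
  |p_k|\ge2M\qquad(k\ge q-3).
\end{equation}

\section{Proof of the lower bound on gradients}
\label{s:lower}

Let $S$ be a solution on $[t_1,t_2]$ with $S(x,t_2)$ finite. A
\emph{near-minimizer} for~$x$ is a curve that attains the infimum
\eqref{LO} defining $S(x,t_2)$ up to an error of at most~$1$. We first
record that a bound on the slope of $S$ bounds the velocity of such
curves.

\begin{lm}
  \label{t:speed}
  Let the potential have oscillation at most $3$, let
  $1\le\sigma\le t_2-t_1$, and suppose that
  $S(x,t_2)-S(x',t_2)\le(M+1)\sigma$ whenever $|x'-x|\le\sigma$. Let
  $\xi$ be a near-minimizer for~$x$, with average velocity $\bar v$ over
  $[t_2-\sigma,t_2]$. Then
  \[
    |\bar v|\le1+(M+5)^{\alpha-1},\qquad
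    \int_{t_2-\sigma}^{t_2}L(\dot\xi)\le\sigma(L(\bar v)+4).
  \]
\end{lm}

\begin{proof}
Replace the last piece of $\xi$ by motion at a constant velocity~$u$.
This gives
\[
  \int_{t_2-\sigma}^{t_2}L(\dot\xi)\le\sigma L(u)+4\sigma
  +S(x,t_2)-S(x+\sigma(u-\bar v),t_2).
\]
The choice $u=\bar v$ yields the second inequality. If $|\bar v|>1$,
take $u=\bar v-\bar v/|\bar v|$. Jensen's inequality then gives
$(|\bar v|-1)^{\beta-1}\le L(\bar v)-L(u)\le M+5$.
\end{proof}

\subsection{Proof of Proposition~\ref{local}}
Assume \eqref{VW}, so that $-1/4\le V\le9/4$. Suppose that a solution
satisfies \eqref{liplarge}, and abbreviate $S(x)=S(x,0)$. Put
$f=S-\phi$ and $f_*=\inf_Bf$. Call $x\in B$ \emph{low} if
$f(x)\le f_*+\tau^{3/4}$.

Comparing $f(x)$ with $f(0)$, we see that a low point satisfies
$|x|^2/(2\tau^2)\le M|x|+2\tau^{3/4}$, and so $|x|\le\frac52M\tau^2$.
Lemma~\ref{t:speed} therefore applies at~$x$ for all
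$\sigma\in[\tau^{1/8},2\tau]$. For these $\sigma$, H\"older's inequality
shows that a near-minimizer for~$x$ has length $\tO(\sigma)$ over
$[-\sigma,0]$. In particular its graph over $[-2\tau,0]$ lies in~$Q$.

The first step is to show that such a curve must come close to a track.

\begin{lm}
  \label{t:capture}
  Let $\eta=\eta(\beta,\eps)$ be small enough. If $x$ is low and $\xi$
  is a near-minimizer for~$x$, then the graph of $\xi$ meets $\Gamma^w$
  at some time in $[-\tau,-\tau^{1/2}]$.
\end{lm}

\begin{proof}
Let $y=\xi(-\tau)\in B_{3M\tau^2}$, $p=\nabla\phi(y)$ and $\mu=\mu(p)$.
For a potential $F$ write
\[
  J^F_{a,b}[\gamma]=\int_a^b\bigl(D_p(\dot\gamma)-F(\gamma,t)\bigr)\,dt.
\]
Suppose $\gamma(-2\tau)=\xi(-2\tau)$ and $\gamma(0)=x'$ with
$x'-x=\tO(\tau)$. By \eqref{LO} and \eqref{affine},
\begin{equation}
  \label{Jmin}
  \begin{split}
  J^V_{-2\tau,0}[\xi]-J^V_{-2\tau,0}[\gamma]
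  &\le1+S(x)-S(x')-p\cdot(x-x')\\
  &=f(x)-f(x')+\tO(1)\le2\tau^{3/4}.
  \end{split}
\end{equation}
Taking $\dot\gamma=v(p)$ gives $\int_{-2\tau}^0D_p(\dot\xi)\le7\tau$.

Put $\theta=\eps/100$, and choose $i$ with $|y_i-y|\le\eta\tau/\mu$.
Obtain $\xi'$ from $\xi$ by replacing its two pieces over
$[-\tau-\theta\tau,-\tau]$ and $[-\tau,-\tau+\theta\tau]$ by straight
segments that meet at $(y_i,-\tau)$. On either interval the average
velocity $u$ of~$\xi$ satisfies $D_p(u)\le7/\theta$, hence
$\mu|u-v(p)|\le K+7/\theta$. The velocity of~$\xi'$ differs from $u$ by
at most $\eta/(\theta\mu)$. By Lemma~\ref{t:convex}(c) we can choose
$\eta=\eta(\beta,\eps)$ so that $D_p(\dot\xi')\le D_p(u)+1$. By Jensen's
inequality, the integral of $D_p$ then grows by at most $\theta\tau$ on
each interval. Hence
\[
  J^V_{-2\tau,-\tau}[\xi']\le J^V_{-2\tau,-\tau}[\xi]+4\theta\tau,\qquad
  J^U_{-\tau,0}[\xi']\le J^U_{-\tau,0}[\xi]+2\theta\tau.
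\]
Since $(p-p_i^*)\cdot(z_i-x)=\tO(1)$, condition \eqref{VW} and
Lemma~\ref{t:tracks}(a) give
\[
  J^V_{-\tau,0}[\gamma_i]\le J^U_{-\tau,0}[\gamma_i]-\tfrac34\eps\tau
  \le J^U_{-\tau,0}[\xi']-\tfrac{11}{16}\eps\tau+\tO(1).
\]

If the lemma fails, then $W=0$ along $\xi$ on $[-\tau,-\tau^{1/2}]$, so
\[
  J^U_{-\tau,0}[\xi]\le J^V_{-\tau,0}[\xi]+\tfrac14\eps\tau+\tau^{1/2}.
\]
Let $\gamma$ follow $\xi'$ until time $-\tau$ and $\gamma_i$ afterwards.
The last three displays give
\[
  J^V_{-2\tau,0}[\xi]-J^V_{-2\tau,0}[\gamma]\ge
  \bigl(\tfrac7{16}\eps-6\theta\bigr)\tau-o(\tau),
\]
which contradicts~\eqref{Jmin}.
\end{proof}

Next we estimate what a curve loses by leaving the tracks.

\begin{lm}
  \label{t:exchange}
  Let $x$ be low, let $\xi$ be a near-minimizer for~$x$, and let
  $\tau^{1/4}\le s\le\tau^{1/2}$. Let $\sigma$ be the least number in
  $[s,\tau]$ with $(\xi(-\sigma),-\sigma)\in\Gamma^w$, and let
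  $(\gamma_i(t),t)$ be a point of $\Gamma$ within distance $w$ of this
  point. Then $z_i-x=\tO(\sigma)$ and
  \begin{equation}
    \label{exchange}
    S(z_i)-S(x)\le\pi_i(t)\cdot(z_i-x)-\tfrac38\eps\sigma+\eps s.
  \end{equation}
\end{lm}

\begin{proof}
The number $\sigma$ exists by Lemma~\ref{t:capture}, and
$|t+\sigma|\le w$. The length bounds for $\xi$ and $\gamma_i$ give
$z_i-x=\tO(\sigma)$.

Put $\Delta=\sigma/\log\tau$ and $t'=-\sigma+\Delta$. Let $\gamma'$ go
straight from $(\xi(-\sigma),-\sigma)$ to $(\gamma_i(t'),t')$ and then
follow~$\gamma_i$. Let $\xi'$ go straight from $(\gamma_i(t),t)$ to
$(\xi(t'),t')$ and then follow~$\xi$.

The chords of $\gamma_i$ over $[t,t']$ and of $\xi$ over $[-\sigma,t']$
have velocities $\tO(1)$. Moving the initial point of such a chord by at
most $w$ in space-time changes its velocity by $\tO(1/\Delta)$ and its
duration by at most~$w$. The integral of $L$ along it therefore changes
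by $\tO(1)$. By Jensen's inequality, this integral is no larger along a
chord than along the curve. The potentials contribute $O(\Delta)$ before
time~$t'$. Thus
\[
  A^V_{-\sigma,0}[\gamma']\le A^V_{t,0}[\gamma_i]+o(\sigma),\qquad
  A^U_{t,0}[\xi']\le A^U_{-\sigma,0}[\xi]+o(\sigma).
\]
We have $W=\eps$ along $\gamma_i$, and $W=0$ along $\xi$ on
$(-\sigma,-s)$. Consequently
\begin{align*}
  S(z_i)-S(x)&\le1+A^V_{-\sigma,0}[\gamma']-A^V_{-\sigma,0}[\xi]\\
  &\le\bigl(A^U_{t,0}[\gamma_i]-\tfrac34\eps\sigma\bigr)
    -\bigl(A^U_{t,0}[\xi']-\tfrac14\eps\sigma-\eps s\bigr)+o(\sigma).
\end{align*}
Lemma~\ref{t:tracks}(a), applied to $\xi'$, now gives~\eqref{exchange}.
\end{proof}

We finish the proof by applying Lemma~\ref{t:exchange} twice. First take
$x\in B$ with $f(x)\le f_*+1$, and $s=\tau^{1/2}$. By \eqref{exchange}
and \eqref{affine},
\[
  f(z_i)\le f_*+(\pi_i(t)-p_i^*)\cdot(z_i-x)+\tO(\tau^{1/2}).
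\]
The scalar product vanishes if $t<-\sigma_0$. Otherwise
$\sigma\le\tau^{1/2}+w$, and it is $\tO(\tau^{1/2})$. So some track has
$f(z_i)\le f_*+\tO(\tau^{1/2})$.

Now choose $l$ minimizing $S(z_l)-\Phi_l$ over all tracks. Since
$\Phi_i-\phi(z_i)=O(\tau^{1/2})$ for all~$i$, the point $z_l$ is low. Let
$q$ be the last quiet step of its group. Apply Lemma~\ref{t:exchange}
with $x=z_l$ and $s=\sigma_q$, and let $\xi,\sigma,i,t$ now refer to
this application. By the choice of~$l$, \eqref{exchange} and
Lemma~\ref{t:tracks}(b),
\[
  0\le(S(z_i)-\Phi_i)-(S(z_l)-\Phi_l)
  \le\tfrac1{16}\eps|t|-\tfrac38\eps\sigma+\eps\sigma_q
  \le-\tfrac14\eps\sigma+\eps\sigma_q.
\]
Hence $\sigma_q\le\sigma\le4\sigma_q$ and $z_i-z_l=\tO(\sigma_q)$. By
\eqref{samegroup} and \eqref{close}, the tracks $i$ and $l$ are in the
same group and $|z_i-z_l|\le5K_1a_q$.

At time $t$ the track $\gamma_i$ follows a ray $\zeta_{i,k}$ with
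$q-3\le k\le q$. We have $a_q\le a_k\le8\sigma/\mu(p_k)$. Using
\eqref{predict} and \eqref{ray}, we find
\begin{align*}
  z_l-\xi(-\sigma)
  &=(z_l-z_i)+(z_i-z_{i,k})+(z_{i,k}-\gamma_i(t))+O(1)\\
  &=|t|\,v(p_k)+O\bigl(\sigma/\mu(p_k)\bigr)+O(1).
\end{align*}
As $|p|\to\infty$ we have $1/\mu(p)=o(|v(p)|)$. By \eqref{fast}, the
average velocity of $\xi$ over $[-\sigma,0]$ therefore has norm at least
$(1-o(1))(2M)^{\alpha-1}$. Since $M\to\infty$, this contradicts
Lemma~\ref{t:speed}. \qed

\subsection{Proof of Theorem~\ref{lower}}
For $C=1$ we prove \eqref{main} with $B_{\sqrt T}$ in place of~$B_T$.
After rescaling, this gives the stated result for any~$C$ once $T$ is
large. The perturbation will be $W=\eps\chi_{\Gamma,w}$. Fix $w$ so
large that any function of this form, written in the original variables,
satisfies the required $\Cb^r$ bound.

Let $\tau$ run over all large powers of~$2$, and let $b$ run
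over~$\zset$. Let $\bar b\in[0,3\tau)$ be the residue of $b$ modulo
$3\tau$, and put
\[
  x_{\tau,b}=(\tau^5+3\tau^3\bar b,0,\dots,0).
\]
The cylinders $(x_{\tau,b}+B_{\tau^3})\times[b-2\tau,b+w]$ are pairwise
disjoint and form a locally finite family. Apply
Proposition~\ref{local} with the origin of space-time moved to
$(x_{\tau,b},b)$. This gives a set $\Gamma_{\tau,b}$ whose
$w$-neighbourhood lies in the corresponding cylinder. Let $\Gamma$ be
the union of these sets and $W=\eps\chi_{\Gamma,w}$. Then every $V$ in
the theorem satisfies \eqref{VW} for each pair $(\tau,b)$.

Given a long interval $[t_1,t_2]$, choose $\tau$ with
$T^{1/12}\le\tau<2T^{1/12}$, and let $b=\lfloor t_2\rfloor$. Then
$t_1\le b-2\tau$ and $x_{\tau,b}+B_{\tau^3+2}\subset B_{\sqrt T}$.
Suppose that $\Lip(S(\cdot,t_2);B_{\sqrt T})\le M$, and let
$x\in x_{\tau,b}+B_{\tau^3}$.

Resting at $x$ shows that $S(x,t_2)\le S(x,b)+1$. Conversely, by
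Lemma~\ref{t:speed} with $\sigma=t_2-b+1$, a near-minimizer for~$x$ is
within $\tO(1)$ of $x$ at time $b-1$. Joining this point to $(x,b)$ by a
segment gives $S(x,b)\le S(x,t_2)+\tO(1)$. So $S(\cdot,b)$ satisfies
\eqref{liplarge} on $x_{\tau,b}+B_{\tau^3}$, which
Proposition~\ref{local} forbids. We conclude that
\[
  \Lip\bigl(S(\cdot,t_2);B_{\sqrt T}\bigr)>M\ge
  \bigl(\tfrac1{12}c_0\eps\log T\bigr)^{2/\alpha}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{generic}}
Adding a constant to the potential changes neither minimizers nor
spatial Lipschitz constants. Hence Theorem~\ref{lower} applies to every
$U\in\Cb^r$, with arbitrarily small $\eps$ and any finite order of
smoothness. The union of all the resulting sets
\[
  \{V\in\Cb^r:\sup|V-U-W|<\eps/4\}
\]
is open and dense in~$\Cb^r$. Let $V$ belong to it. Statement~(ii) is
\eqref{main} on the interval $[t_2-R,t_2]$, and the upper bound in~(i)
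is~\eqref{KKS}.

For the lower bound in~(i), let $S$ be the solution with zero initial
data. Translating curves shows that $S(\cdot,t_2)$ is Lipschitz. At a
point $x$ where it is differentiable, translating a minimizer
$\gamma=\gamma^x_{t_1,t_2}$ and using \eqref{EL} gives
\[
  \nabla S(x,t_2)=-\int_{t_1}^{t_2}\nabla V(\gamma,t)\,dt
  =\nabla L(\dot\gamma(t_2)).
\]
Thus $\Lip(S(\cdot,t_2);B_T)\le\vmax(V;t_1,t_2)^{\beta-1}$. The claim
follows from \eqref{main}, because $\alpha(\beta-1)=\beta$. \qed

\section{Construction of retarding potentials}
\label{s:upper}

To prove Theorem~\ref{upper} we build a background in which, on large
scales, the cost of motion is an affine function of the speed over a
suitable range. Such an affine piece caps the slope of solutions, even
in the presence of small errors. The cap has to be raised only by
$O(\eps)$ units of momentum each time the remaining time is halved.

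Fix $0<\eps\le1$ and a large integer~$n$, and work on $[-T,0]$ with
$T=2^n$. In this section $\tO$ allows a fixed power of~$n$, and we also
regard the radial functions $H$, $L$, $\mu$ as functions of the radius.
Put $\sigma_j=2^{n-j}$ for $0\le j\le n$. For $j\ge1$ the interval
$I_j=[-\sigma_{j-1},-\sigma_j]$ has length~$\sigma_j$. Set
\[
  \eps_j=\eps\quad\text{if }j\le n-\sqrt n,\qquad
  \eps_j=1\quad\text{otherwise}.
\]

By Lemma~\ref{t:convex}(c) there is $\kappa=\kappa(\beta)\in(0,1)$ such
that $D_p(u)\le1$ whenever $\mu(p)|u-v(p)|\le2\kappa$. Define numbers
$P_j$ by
\begin{equation}
  \label{Pj}
  (1+P_0)^{\alpha/2}=\frac8\kappa,\qquad
  P_j=P_{j-1}+\frac{8\eps_j}\kappa\,\mu(P_{j-1}).
\end{equation}
Then $1+P_j\le2(1+P_{j-1})$, and so $\mu(P_j)\le2\mu(P_{j-1})$. As in
\eqref{rho}, the increments of $(1+P_j)^{\alpha/2}$ lie between
$\eps_j/K$ and $K\eps_j$. For large~$n$ this gives
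\begin{equation}
  \label{Pn}
  \eps n/K\le P_n^{\alpha/2}\le K\eps n.
\end{equation}
Put
\[
  v_j=P_j^{\alpha-1},\qquad u_j=v_j+\frac\kappa{\mu(P_{j-1})},\qquad
  \lambda_j=L(u_j)+H(P_j)-P_ju_j.
\]
The choice of $\kappa$ ensures $0\le\lambda_j\le1$. Finally, let
\[
  \bar L_j(u)=\sup_{|p|\le P_j}\bigl(p\cdot u-H(p)\bigr)=
  \begin{cases}
    L(u),&|u|\le v_j,\\
    P_j|u|-H(P_j),&|u|\ge v_j.
  \end{cases}
\]
This function has Lipschitz constant~$P_j$. We write $A_j(y,x)$ for the
least $U$-action of a curve from $y$ to $x$ over~$I_j$.

\begin{lm}
  \label{t:cell}
  For $n\ge n_0(d,\beta,\eps)$ there is a smooth potential $0\le U\le1$,
  vanishing unless $-T<t<-1$ and with each derivative bounded
  independently of $n$ and~$\eps$, such that for $1\le j\le n$
  \begin{align}
    \label{cell1}
    A_j(y,x)&\ge\sigma_j\bar L_j\Bigl(\frac{x-y}{\sigma_j}\Bigr)
      -\eps_j\sigma_j\quad\text{for all }x,y,\\
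    \label{cell2}
    A_j(y,x)&\le\sigma_j\bar L_j\Bigl(\frac{x-y}{\sigma_j}\Bigr)
      +\eps_j\sigma_j\quad\text{if }|x-y|\le u_j\sigma_j.
  \end{align}
\end{lm}

\begin{proof}
If $j>n-\sqrt n$, take $U=0$ on $I_j$. Both estimates hold because
$L\ge\bar L_j$ everywhere and $L-\bar L_j\le\lambda_j\le1$ on~$B_{u_j}$.

Let $j\le n-\sqrt n$. Drop the index $j$ and identify $I_j$ with
$[0,\sigma]$. We have $\sigma\ge2^{\sqrt n}$, while $P$ and $u$ are
$\tO(1)$. Put $h=\sigma^{1-1/(4d)}$, and choose an $(h/\sigma)$-net
$\Omega$ in the unit sphere with $O((\sigma/h)^d)$ elements. Let
$\Sigma$ be the union of the segments
\[
  \{(y'+tu\omega,t):2\le t\le\sigma-2\},\qquad
  y'\in h\zset^d,\quad\omega\in\Omega,
\]
and set $U=\lambda\chi_{\Sigma,1}$ on this time interval. The potential
vanishes near both ends of the interval, so the pieces fit together
smoothly.

We prove \eqref{cell2} first. If $|x-y|\le v\sigma$, use the straight
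segment. Otherwise write $x-y=\sigma(\theta u+(1-\theta)v)\omega_0$ with
$|\omega_0|=1$ and $0<\theta\le1$. Consider the motion from $y$ in the
direction $\omega_0$, with speed $u$ for time $\theta\sigma$ and with
speed $v$ afterwards. The integral of $L$ along it equals
\[
  \sigma\bar L((x-y)/\sigma)+\lambda\theta\sigma.
\]
Let $\Delta=\sqrt{h\sigma}$. If $\theta\sigma\le2\Delta$, this curve
already gives \eqref{cell2}. If not, note that one of the segments of
$\Sigma$ stays within $\tO(h)$ of the first leg. Move onto this segment
during $[0,\Delta]$, follow it, and return during
$[\theta\sigma-\Delta,\theta\sigma]$. This adds $\tO(\Delta)=o(\sigma)$
to the integral of~$L$, and the integral of $U$ is now at least
$\lambda(\theta\sigma-2\Delta)$. So \eqref{cell2} holds again.

For \eqref{cell1} it suffices to show that
\begin{equation}
  \label{calib}
  \int_0^\sigma\bigl(D_p(\dot\xi)-U(\xi,t)\bigr)\,dt\ge-\tO(\sigma^{1/2})
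\end{equation}
for all curves $\xi$ and all $|p|\le P$. We may assume
$\int_0^\sigma D_p(\dot\xi)\le\sigma$. By Lemma~\ref{t:convex}(a), $\xi$
then has length $\tO(\sigma)$. Its graph therefore comes within
distance~$1$ of at most $\tO((\sigma/h)^{2d})=\tO(\sigma^{1/2})$ segments.

Let $a$ be the first time at which the graph is within distance~$1$ of a
segment, and $b$ the last time at which it is within distance~$1$ of
that same segment. Discard this segment and repeat on $[b,\sigma]$. We
obtain $\tO(\sigma^{1/2})$ intervals $[a,b]$ with disjoint interiors,
outside which $U$ vanishes along~$\xi$. On each of them,
$\xi(b)-\xi(a)=(b-a)u\omega+\tO(1)$ for some unit vector~$\omega$.
Bounding the convex function $D_p$ from below by its tangent plane
at~$u\omega$, we get
\[
  \int_a^bD_p(\dot\xi)\ge(b-a)D_p(u\omega)-\tO(1).
\]
The function $\rho\mapsto H(\rho)-\rho u$ decreases on $[0,P]$, so
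\[
  D_p(u\omega)\ge L(u)+H(P)-Pu=\lambda\ge U.
\]
Summing over the intervals proves~\eqref{calib}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Take $U$ from Lemma~\ref{t:cell}, and let $V\in\Cb^1$ satisfy
$|V-U|\le\eps$ for $-T\le t\le0$. Let $S$ be the solution with
potential~$V$ and zero data at time~$-T$. The functions
$S_j=S(\cdot,-\sigma_j)$ are bounded. We claim that
\begin{equation}
  \label{induct}
  |S_j-g_j|\le2\eps_j\sigma_j\quad
  \text{for some $P_j$-Lipschitz function $g_j$}.
\end{equation}
For $j=0$ take $g_0=0$. Assuming the claim for $j-1$, define
\[
  g_j(x)=\inf_y\Bigl(S_{j-1}(y)
  +\sigma_j\bar L_j\Bigl(\frac{x-y}{\sigma_j}\Bigr)\Bigr).
\]
This function is $P_j$-Lipschitz. If $|x-y|>u_j\sigma_j$, move $y$
towards $x$ until the distance between them is $v_j\sigma_j$. The
displacement $D$ is at least $\kappa\sigma_j/\mu(P_{j-1})$. The second
term under the infimum decreases by $P_jD$. The first increases by at
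most
\[
  P_{j-1}D+4\eps_{j-1}\sigma_{j-1}\le P_{j-1}D+8\eps_j\sigma_j\le P_jD,
\]
by~\eqref{Pj}. Hence the infimum may be restricted to
$|x-y|\le u_j\sigma_j$. Now \eqref{cell1}, \eqref{cell2} and
$|V-U|\le\eps$ give $|S_j-g_j|\le(\eps_j+\eps)\sigma_j$, which
proves~\eqref{induct}.

Let $\gamma=\gamma^x_{-T,0}$ be a minimizer for $V$, and put
$\bar v=x-\gamma(-1)$. Compare its last piece with the straight segment
from $(x-u,-1)$ to $(x,0)$. Since $|V|\le1$ for $-1\le t\le0$, estimate
\eqref{induct} with $j=n$ yields
\[
  \int_{-1}^0L(\dot\gamma)\le L(u)+P_n|u-\bar v|+6\qquad(u\in\rset^d).
\]
As in Lemma~\ref{t:speed}, it follows that
$|\bar v|\le1+(P_n+6)^{\alpha-1}$ and
$\int_{-1}^0L(\dot\gamma)\le L(\bar v)+6$. So for large $n$ we have
$|\dot\gamma|^{\beta-1}\le2P_n$ at some instant of $[-1,0]$. By
\eqref{EL} and \eqref{Pn},
\begin{equation}
  \label{final}
  \vmax(V;-T,0)^{\beta-1}\le2P_n+\sup|\nabla V|
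  \le(K\eps\log T)^{2/\alpha}+\sup|\nabla V|.
\end{equation}

Finally, carry out the construction for all $\eps=2^{-i}$, $i\ge0$, and
all sufficiently large~$n$. Translate the resulting potentials in time
so that their intervals are disjoint, and let $U$ be their sum. Then
$U\in\Cb^\infty$ and $0\le U\le1$. Given $\eps\in(0,1]$, choose $i$ with
$\eps\le2^{-i}<2\eps$, and apply \eqref{final} on the intervals that
belong to this~$i$.
\end{proof}

\section{Conclusion}
\label{s:concl}

The uniform velocity bounds that hold for autonomous and periodic
potentials are destroyed by perturbations that are arbitrarily small in
$\Cb^\infty$. After such a perturbation, no sufficiently small uniform
change of the potential restores them, and no choice of initial data
keeps the gradient bounded. A background of amplitude~$C$ can reduce the
coefficient of $\log T$ from order $\sqrt\eps$ to order $\eps/\sqrt C$
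along a sequence of intervals, but no further.

Several questions remain. Our methods do not identify the best constants
in Theorems \ref{lower} and~\ref{upper}. We have not treated positive
viscosity, where for $\alpha=2$ the corresponding statement would
concern the Harnack inequality at equal times for the heat equation with
a bounded potential. It would also be interesting to characterize the
potentials near which velocities remain bounded at each fixed terminal
point. Appendix~\ref{a:trap} shows that a confining maximum is
sufficient, and one may ask whether some form of confinement is necessary.

\appendix

\section{Proof of Lemma~\ref{t:convex}}
\label{a:convex}

As $|p|\to\infty$ we have $\mu(p)=o(|p|)$ and $1/\mu(p)=o(|v(p)|)$.
Hence, for $|p|$ large in terms of~$\beta$, the Hessian of $H$ has
operator norm at most $K|p|^{\alpha-2}\le K\mu^{-2}$ on the ball
$|p'-p|\le\mu$. On this ball we obtain (b), and also
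\begin{equation}
  \label{bregman}
  H(p')-H(p)-v(p)\cdot(p'-p)\le K.
\end{equation}
For bounded $|p|$ both estimates follow from
$|v(p')|=|p'|^{\alpha-1}$. Young's inequality $L(u)\ge p'\cdot u-H(p')$
and \eqref{bregman} give
\[
  D_p(u)\ge(p'-p)\cdot(u-v(p))-K.
\]
Maximizing over the ball proves~(a).

For $|p|$ large in terms of $\beta$ and~$R$, the Hessian of $L$ on the
ball $|u-v(p)|\le R/\mu$ has norm at most
$K|v(p)|^{\beta-2}=K|p|^{2-\alpha}\le K\mu^2$. Since $\nabla D_p$
vanishes at the centre, $|\nabla D_p|\le KR\mu$ on this ball. For
bounded $|p|$, use $|\nabla D_p(u)|\le|u|^{\beta-1}+|p|$. This
proves~(c). None of the constants depends on~$d$. \qed

\section{Bounded velocities at a fixed terminal point}
\label{a:trap}

We exhibit an open set of potentials for which the terminal velocity is
bounded at each fixed~$x$. The mechanism is confinement near a dominant
maximum, in the spirit of~\cite{HK03}.

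Let $U=U(x)$ be smooth, with $0\le U\le1$, $U(0)=1$, and $U=0$
outside~$B_1$. Let $V\in\Cb^1$ satisfy $|V-U|\le1/4$. Consider a
minimizer $\gamma=\gamma^x_{t_1,t_2}$ for~$V$, with $T\ge2$. Let
$\sigma$ be the least number in $[2,T]$ with
$\gamma(t_2-\sigma)\in B_1$, and put $\sigma=T$ if there is none. Then
\[
  A^V_{t_2-\sigma,t_2}[\gamma]\ge
  \int_{t_2-\sigma}^{t_2}L(\dot\gamma)-2-\frac\sigma4.
\]
A competitor goes from $\gamma(t_2-\sigma)$ to the origin in unit time,
or simply starts at the origin if $\sigma=T$. It waits there until time
$t_2-1$ and then goes straight to~$x$. Its action is at most
$1+L(x)-(\sigma-2)+\sigma/4$. Comparing the two bounds, we find
\[
  \int_{t_2-1}^{t_2}L(\dot\gamma)\le L(x)+5.
\]
By \eqref{EL}, $|\dot\gamma(t_2)|$ is bounded in terms of $x$, $\beta$
and $\sup|\nabla V|$, independently of $t_1$ and~$t_2$. By
Theorem~\ref{generic}, for generic $V$ in this neighbourhood of~$U$ the
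bound is not uniform in~$x$.

\end{document}
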